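# An Exact Criterion for Invexity of the Active Constraints in Continuous-time Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuous-time nonlinear program whose data are continuously differentiable in the state, we give a condition on multipliers that is necessary and sufficient for the active constraints to be invex at a feasible point $y$, with a common essentially bounded kernel $\eta(x(t),y(t))$. No optimality or constraint qualification is assumed, and we construct a kernel of least norm. For data that are locally bounded together with their gradients, we show that boundedness of suitable approximate multipliers is equivalent to invexity that survives small Lipschitz perturbations. For such data we also compute the radius of this stability and prove that stable invexity is a constraint qualification. These results replace two theorems stated by de Oliveira and Rojas-Medar, to which we give counterexamples.

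*Key words:* Continuous-time programming, invexity kernel, Kuhn-Tucker multipliers, stability.

## 1 Introduction

This paper concerns the problem

$$\left.\begin{aligned}&\text{Minimize }\ \phi(x)=\int_0^T f(x(t),t)\,dt,\\&\text{subject to } g(x(t),t)\le0\ \text{ a.e. in }[0,T],\quad x\in X,\end{aligned}\right\}\qquad\text{(CNP)}$$

where $g=(g_1,\dots,g_m)$ and $X$ is a nonempty open subset of $L^n_\infty[0,T]$, not necessarily convex.

Continuous-time programming goes back to Bellman [1], and its Kuhn-Tucker theory to Hanson and Mond [11]; see also Zalmai [20]. Recent necessary conditions use a Mangasarian-Fromovitz qualification [13] or an asymptotic regularity condition [14]. Invexity was brought into this setting in [19].

In mathematical programming, Hanson [10] related invexity to the Kuhn-Tucker conditions by treating the kernel and the multiplier as dual variables. Gauvin [7] had identified boundedness of the multipliers with the Mangasarian-Fromovitz condition. Ha and Luu [9] showed that Robinson's qualification, among others, implies invexity, and Ben-Israel and Mond [2] showed that invexity can replace convexity in Slater's qualification. Martínez-Legaz [12] characterized the finite families of functions that have a common kernel, and nonsmooth finite families are treated in [16]. Craven [4] gave a criterion for invexity to persist under small perturbations.

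De Oliveira and Rojas-Medar [15] carried Hanson's argument over to (CNP). Their Theorem 3.1 states that if the Kuhn-Tucker multipliers at an optimal solution $y$ exist and are bounded, then the active constraints are invex at $y$ with a common kernel $\eta(x(t),y(t))\in L^n_\infty[0,T]$. Their Theorem 3.4 states that this invexity implies the Kuhn-Tucker conditions at an optimal solution. Both statements fail (Examples 3.4, 3.5 and 3.7). The first meets two obstacles that do not arise for finite families. Kernels found instant by instant may be unbounded in $t$. Moreover, all instants at which $y$ takes the same value must share one kernel, which couples infinitely many inequalities.

We determine exactly when the conclusion of [15, Theorem 3.1] holds. Our Theorem 3.1 gives a necessary and sufficient condition, for every open $X$ and every feasible $y$, together with a formula for the least norm of a kernel. It covers both the kernels of [15] and kernels that depend explicitly on time. The remaining results assume that the data and their gradients are locally bounded, uniformly in $t$.

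- Theorem 3.2 shows that invexity is equivalent to a lower bound for the Lagrangian over the approximate multipliers. For time-dependent kernels $X$ is arbitrary. For the kernels of [15] a condition on $X$ is needed, which holds for the whole space and for balls centred at $y$.
- Theorem 3.3 shows that boundedness of the approximate multipliers is equivalent to stable invexity, and it gives the exact radius of stability.
- Theorem 3.8 shows that stable invexity, with time-dependent kernels, is equivalent to existence and boundedness of the exact multipliers for every objective locally minimized at $y$.

Several tools are borrowed. Proposition 2.2 is a standard duality statement in the spirit of Fan [6]. Conditional expectations are used to dualize measurability restrictions in stochastic programming [17]. The radius formula is modelled on [5], and the objective built in the last proof follows an idea of Gould and Tolle [8].

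Section 2 contains the definitions and two auxiliary propositions. Section 3 contains the theorems and examples.

## 2 Preliminaries

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|x\|_\infty=\operatorname{ess\,sup}|x(t)|$, and $I=\{1,\dots,m\}$. Elements of $L_\infty$ are represented by Borel functions.

Let $V\subset\mathbb R^n$ be open, with $x(t)\in V$ a.e. for each $x\in X$. The essential range of each $x\in X$ is then a compact subset of $V$. Indeed, if $u$ lies in that range, we can change $x$ to $u$ where $|x(t)-u|$ is small and remain in $X$.

Throughout, $f,g_i:V\times[0,T]\to\mathbb R$ are continuously differentiable in the first argument and Borel in the second. We write $g(x)$ for $t\mapsto g(x(t),t)$, and similarly for other compositions. All theorems except Theorem 3.1 also assume:

**(B)** $f$, $g$ and their gradients are bounded on $K\times[0,T]$ for every compact $K\subset V$.

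Fix a feasible $y$, represented with all its values in its essential range. Put

$$a_0(t)=\nabla f(y(t),t),\qquad a_i(t)=\nabla g_i(y(t),t),\qquad A\mu=\sum_{i\in I}\mu_ia_i .$$

Fix Borel sets $T_i\subset\{t:g_i(y(t),t)=0\}$. We call them *full* if equality holds for every $i$. The convention of [15] is obtained by keeping the whole active set when it has measure $T$, and taking $T_i=\emptyset$ otherwise. Let

$$M=\{\lambda\in L^m_\infty[0,T]:\ \lambda\ge0,\ \lambda_i=0\text{ off }T_i\},\qquad \|\lambda\|_1=\sum_{i\in I}\int_0^T\lambda_i\,dt .$$

When the $T_i$ are full, the *Kuhn-Tucker multipliers* at $y$ are the $\lambda\in M$ with $a_0+A\lambda=0$ a.e.

To specify what the kernel may depend on, fix a Borel map $w:[0,T]\to\mathbb R^k$. Let $L_w\subset L^n_\infty[0,T]$ consist of the functions $\tilde z\circ w$ with $\tilde z$ bounded and Borel. We assume $y\in L_w$.

A map $\eta:V\times\mathbb R^k\to\mathbb R^n$ is a *$w$-kernel* if, for every $x\in X$, the function $\eta(x,w)$ is Lebesgue measurable and

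$$g_i(x(t),t)-g_i(y(t),t)\ \ge\ a_i'(t)\,\eta(x(t),w(t))\quad\text{a.e. in }T_i,\ i\in I.\tag{1}$$

The constraints are *$w$-invex* at $y$ if some $w$-kernel satisfies $\eta(x,w)\in L^n_\infty[0,T]$ for all $x\in X$. For $w=y$ this is the notion used in [15]. For $w(t)=t$ the kernel may depend on time. The map $\eta$ itself is not assumed measurable.

Let $\nu$ be the image of Lebesgue measure under $w$. By the disintegration theorem [3], there are probability measures $\pi_v$ on $[0,T]$ with the following properties. The map $v\mapsto\pi_v(P)$ is Borel for each Borel set $P$. For $\nu$-a.e. $v$, $\pi_v$ is concentrated on $w^{-1}(v)$. For Borel $F\geq0$,

$$\int_0^TF(t,w(t))\,dt=\iint F(t,v)\,\pi_v(dt)\,\nu(dv).\tag{2}$$

For $w(t)=t$ we take $\pi_t$ to be the unit mass at $t$. For constant $w$ we take normalized Lebesgue measure.

We shall use the fact that a sequence of sets of positive measure in $[0,T]$ can be shrunk to disjoint sets of positive measure. To do so, first make each set smaller in measure than a third of its predecessor, and then remove from it all later ones.

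The first proposition describes the values that elements of $X$ can take at time $t$. Let $\mathcal B$ be the family of open balls with rational centre and radius whose closures lie in $V$.

**Proposition 2.1** *There are Borel sets $E_B\subset[0,T]$, $B\in\mathcal B$, with $E_B\supset E_C$ whenever $B\subset C$, such that the open sets $X(t)=\bigcup\{B:t\in E_B\}$ have the following properties.*

*(a) If $x\in X$, then $x(t)\in X(t)$ a.e.*

*(b) If $\xi:P\to\mathbb R^n$ is Borel on a Borel set $P$, then $\{t\in P:\xi(t)\in X(t)\}$ is a countable union of Borel sets on each of which $\xi$ agrees with an element of $X$.*

PROOF. Call a Borel set $E$ *$B$-free* if there is $x\in X$ such that every Borel function equal to $x$ off $E$, and with values in $B$ on $E$, belongs to $X$. Let $E_B$ be a countable union of $B$-free sets of maximal measure. It contains each $B$-free set up to a null set. A $C$-free set is $B$-free when $B\subset C$, so we may replace $E_B$ by $\bigcup_{C\supset B}E_C$. This gives the monotonicity.

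Suppose that the closed ball of radius $r$ about $x$ lies in $X$. Then $\{t:x(t)\in B\}$ is $B$-free for every $B\in\mathcal B$ of diameter at most $r$. These balls cover $V$, which proves (a).

The set in (b) is a countable union of sets $\{t\in P\cap E:\xi(t)\in B\}$ with $E$ a $B$-free set. From such a set, extend $\xi$ by the centre of $B$ on the rest of $E$, and by the corresponding $x$ off $E$. The extension belongs to $X$. ∎

For example, if $X$ is the whole space, then $X(t)=\mathbb R^n$ a.e.

**Proposition 2.2** *Let $\mathcal M$ be a convex cone, containing $0$, in a real vector space. Let $\psi$ be a linear functional on that space and $\Gamma$ a linear map from it into a normed space $Y$. Let $p\in Y$, and suppose that $\|p+\Gamma\mu^0\|<\varepsilon$ for some $\mu^0\in\mathcal M$. Put*

$$Q=\{z\in Y^*:\langle z,\Gamma\mu\rangle\le\psi(\mu)\ \text{ for all }\mu\in\mathcal M\}.$$

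*Then, with $\max\emptyset=-\infty$,*

$$\inf\{\psi(\mu):\mu\in\mathcal M,\ \|p+\Gamma\mu\|\le\varepsilon\}=\max_{z\in Q}\{-\langle z,p\rangle-\varepsilon\|z\|\}.$$

*If the common value $\kappa$ is finite, every maximizer satisfies*

$$(\varepsilon-\|p+\Gamma\mu^0\|)\,\|z\|\le\psi(\mu^0)-\kappa.\tag{3}$$

PROOF. For $z\in Q$ and $\mu\in\mathcal M$ we have

$$\psi(\mu)\ge-\langle z,p\rangle-\|p+\Gamma\mu\|\,\|z\|.$$

This gives the inequality $\ge$, and it gives (3) once equality is known.

Suppose that the infimum $\kappa$ is finite. The convex set $\{(p+\Gamma\mu,\beta):\mu\in\mathcal M,\ \beta\ge\psi(\mu)\}$ is disjoint from the open convex set $\{(q,\beta):\|q\|<\varepsilon,\ \beta<\kappa\}$. Separation yields $(z,\tau)\ne0$ with $\tau\ge0$ and

$$\tau\psi(\mu)-\langle z,p+\Gamma\mu\rangle\ge\tau\kappa+\varepsilon\|z\|,\qquad\mu\in\mathcal M.$$

Taking $\mu=\mu^0$ excludes $\tau=0$, so we may assume $\tau=1$. Scaling $\mu$ shows that $z\in Q$, and $\mu=0$ gives $-\langle z,p\rangle-\varepsilon\|z\|\ge\kappa$. ∎

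## 3 Main Results

For $(u,v)\in V\times\mathbb R^k$, let $M(u,v)$ be the cone of Borel functions $\mu:[0,T]\to\mathbb R^m_+$ such that, for each $i$, $\mu_i(t)=0$ unless $t\in T_i$ and $u\in X(t)$, and $\mu_i(|a_i|+|g_i(u,\cdot)|)$ is $\pi_v$-integrable. Define

$$\rho(u,v)=\sup\left\{-\int\mu'(t)g(u,t)\,\pi_v(dt):\ \mu\in M(u,v),\ \left|\int A\mu\,d\pi_v\right|\le1\right\}\in[0,\infty].\tag{4}$$

The competitors in (4) are the multipliers that balance, on average over $w^{-1}(v)$, an objective gradient of norm at most one.

**Theorem 3.1** *Let $y$ be feasible for (CNP). The constraints are $w$-invex at $y$ if and only if $\rho(x,w)$ is essentially bounded for every $x\in X$.*

*More precisely, $\rho$ is Borel and is lower semicontinuous in $u$, and the following hold.*

*(a) There is a Borel map $\eta_*:V\times\mathbb R^k\to\mathbb R^n$, with $|\eta_*|=\rho$ wherever $\rho$ is finite, that satisfies (1) for every $x\in X$ such that $\rho(x,w)<\infty$ a.e.*

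*(b) Every $w$-kernel $\eta$ satisfies $|\eta(x,w)|\ge\rho(x,w)$ a.e., for every $x\in X$.*

PROOF. The equivalence follows from (a) and (b). We prove the other assertions in four steps.

*Step 1: definition of $\eta_*$.* Say that $(u,\zeta)\in V\times\mathbb R^n$ *fails at $t$* if $u\in X(t)$ and, for some $i$, we have $t\in T_i$ and $a_i'(t)\zeta>g_i(u,t)$. Let $S(u,v)$ be the closed convex set of all $\zeta$ such that $(u,\zeta)$ fails only on a $\pi_v$-null set.

Apply Proposition 2.2 with $\mathcal M=M(u,v)$, $Y=\mathbb R^n$, $p=0$, $\varepsilon=1$ and

$$\Gamma\mu=\int A\mu\,d\pi_v,\qquad\psi(\mu)=\int\mu'g(u,\cdot)\,d\pi_v.$$

Clearly $S(u,v)\subset Q$. For the reverse inclusion, test $\zeta\in Q$ with $\mu_i$ equal to $(1+|a_i|+|g_i(u,\cdot)|)^{-1}$ where failure occurs through the index $i$, and equal to zero elsewhere. Hence

$$\rho(u,v)=\min\{|\zeta|:\zeta\in S(u,v)\},\tag{5}$$

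with $\min\emptyset=\infty$. Let $\eta_*(u,v)$ be the unique minimizer, or $0$ if $S(u,v)$ is empty.

*Step 2: measurability.* Enumerate the triples $(i_j,B_j,C_j)$ with $i_j\in I$, $B_j\in\mathcal B$ and $C_j$ a rational open ball in $\mathbb R^n$. Define the Borel sets

$$N_j=\Big\{t\in T_{i_j}\cap E_{B_j}:\min_{(u,\zeta)\in\overline{B_j}\times\overline{C_j}}\big[a_{i_j}'(t)\zeta-g_{i_j}(u,t)\big]>0\Big\},\qquad D_j=\{v:\pi_v(N_j)>0\}.$$

By continuity and the monotonicity of $E_B$, the pair $(u,\zeta)$ fails at $t$ exactly when $t\in N_j$ and $(u,\zeta)\in B_j\times C_j$ for some $j$. Therefore

$$\zeta\notin S(u,v)\iff(u,\zeta,v)\in\bigcup_jB_j\times C_j\times D_j.\tag{6}$$

Thus $S(\cdot,v)$ has closed graph in $V\times\mathbb R^n$, and $\rho(\cdot,v)$ is lower semicontinuous by (5).

By (6), a compact set $K$ misses $S(u,v)$ if and only if finitely many $C_j$, each with $(u,v)\in B_j\times D_j$, cover $K$. This is a Borel condition on $(u,v)$. It follows that $\rho_C(u,v)=\operatorname{dist}(0,S(u,v)\cap C)$ is Borel for every closed set $C$, and in particular so is $\rho$. Where $\rho$ is finite, $\eta_*\in C$ if and only if $\rho_C=\rho$. So $\eta_*$ is Borel.

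*Step 3: proof of (a).* By (2), each set $\{t\in N_j:w(t)\notin D_j\}$ is null. Let $t$ lie outside all these sets. If $(u,\zeta)$ fails at $t$, then $\zeta\notin S(u,w(t))$ by (6). Hence $(u,\eta_*(u,w(t)))$ does not fail at $t$ for any $u$ with $\rho(u,w(t))<\infty$. The exceptional set does not depend on $u$, so we may take $u=x(t)$. Proposition 2.1(a) then gives (1).

*Step 4: proof of (b).* Suppose that $|\eta(x,w)|<\rho(x,w)$ on a set of positive measure. By Lusin's theorem, this set contains a compact set $P$ of positive measure on which $x$ and $w$ are continuous. Then $D=w(P)$ is compact and $\nu(D)>0$.

The function $\tau(v)=\min\{t\in P:w(t)=v\}$ is lower semicontinuous on $D$. Thus $\xi=x\circ\tau$ is Borel, and

$$|\eta(\xi(v),v)|<\rho(\xi(v),v)\quad\text{for every }v\in D.\tag{7}$$

Apply Proposition 2.1(b) to $\xi\circ w$ on $w^{-1}(D)$, and apply (1) to the countably many elements of $X$ that it provides. We obtain a Borel null set $Z$ such that, for $v\in D$, the pair $(\xi(v),\eta(\xi(v),v))$ fails at no point of $w^{-1}(v)\setminus Z$. For $\nu$-a.e. $v$ this set has $\pi_v$-measure one. So $\eta(\xi(v),v)\in S(\xi(v),v)$ for $\nu$-a.e. $v\in D$. By (5), this contradicts (7). ∎

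Parts (a) and (b) also show that a kernel with all compositions in $L_p$ exists exactly when $\rho(x,w)\in L_p$ for all $x\in X$. For $w(t)=t$ and $u\in X(t)$, formula (4) reads

$$\rho(u,t)=\sup\Big\{-\sum\mu_ig_i(u,t):\ \mu_i\ge0,\ \Big|\sum\mu_ia_i(t)\Big|\le1\Big\},$$

with sums over the $i$ such that $t\in T_i$. Finiteness of this number is the finite-dimensional condition underlying [12].

We next express the criterion through the multipliers of the given objective. Assume (B) from now on. For a bounded Borel function $p$ put $Ep(v)=\int p\,d\pi_v$. For $\mathbb R^n$-valued $p$ put

$$|p|_w=\int|Ep|\,d\nu=\sup\Big\{\int_0^Tp'z\,dt:\ z\in L_w,\ \|z\|_\infty\le1\Big\}.$$

The set of *$\varepsilon$-multipliers* is

$$\Lambda_\varepsilon=\{\lambda\in M:|a_0+A\lambda|_w\le\varepsilon\}.$$

Its elements satisfy the Kuhn-Tucker equation up to $\varepsilon$ when it is tested on the unit ball of $L_w$. Let $\varepsilon_0=\inf_{\lambda\in M}|a_0+A\lambda|_w$. If the $T_i$ are full and a Kuhn-Tucker multiplier exists, then $\varepsilon_0=0$.

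For $b\in L^m_\infty[0,T]$ let

$$P(b)=\{z\in L_w:\ a_i'z\le b_i\text{ a.e. in }T_i,\ i\in I\}.$$

Apply Proposition 2.2 with $\mathcal M=M$, $\Gamma\lambda=E(A\lambda)$, $p=Ea_0$ and $Y=L_1(\nu;\mathbb R^n)$, whose dual we identify with $L_w$. For $\varepsilon>\varepsilon_0$ it gives the strong duality relation

$$\inf_{\lambda\in\Lambda_\varepsilon}\int_0^T\lambda'b\,dt=\max_{z\in P(b)}\Big\{-\int_0^Ta_0'z\,dt-\varepsilon\|z\|_\infty\Big\}.\tag{8}$$

Moreover,

$$\min\{\|z\|_\infty:z\in P(g(x))\}=\|\rho(x,w)\|_\infty\qquad\text{for }x\in X\cap L_w.\tag{9}$$

To see this, write $x=\tilde x\circ w$. If $\tilde z\circ w\in P(g(x))$, then (2) gives $\tilde z(v)\in S(\tilde x(v),v)$ for $\nu$-a.e. $v$, and (5) gives the inequality $\ge$. Conversely, if the right side is finite, then $\eta_*(x,w)$ belongs to $P(g(x))$ and has that norm.

One implication of the next theorem uses the following property of $X$.

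**(H)** For each $x\in X$ there are $z\in L_w$ and a compact $K\subset\mathbb R^n$ such that $z+q\in X$ for all $q\in K$, and $x(t)-z(t)\in K$ a.e.

If $w(t)=t$, then (H) holds for every $X$: take $z=x$ and $K=\{0\}$. For any $w$, it holds if $X$ consists of all functions with essential range in $V$ (take $z=0$), and if $X$ is an open ball centred at $y$ (take $z=y$).

**Theorem 3.2** *Assume (B), let $\varepsilon>\varepsilon_0$, and define*

$$\mathcal L_\varepsilon(x)=\inf_{\lambda\in\Lambda_\varepsilon}\int_0^T\big[f(x(t),t)+\lambda'(t)g(x(t),t)\big]dt.$$

*If the constraints are $w$-invex at $y$, then $\mathcal L_\varepsilon$ is locally bounded below on $X\cap L_w$. Under (H), the converse holds.*

PROOF. By (B), $\phi(x)$ and $\|g(x)\|_\infty$ are locally bounded on $X$.

Suppose that $x_j\to\bar x$ in $X\cap L_w$ and $\mathcal L_\varepsilon(x_j)\to-\infty$. From (8) and (9),

$$\mathcal L_\varepsilon(x_j)\ge\phi(x_j)-(\varepsilon+|a_0|_w)\,\|\rho(x_j,w)\|_\infty .$$

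After passing to a subsequence, all $x_j$ lie in a closed ball about $\bar x$ contained in $X$, and $\rho(x_j,w)>j$ on a set $P_j$ of positive measure. Shrink the $P_j$ to be disjoint. The function $x$ equal to $x_j$ on $P_j$ and to $\bar x$ elsewhere lies in the same ball, and $\rho(x,w)$ is not essentially bounded. By Theorem 3.1, the constraints are not $w$-invex.

Conversely, let $\mathcal L_\varepsilon$ be locally bounded below. Given $x\in X$, take $z$ and $K$ from (H). By compactness there is an open set $U\supset K$ such that, for $q\in U$, we have $z+q\in X$, the values $\mathcal L_\varepsilon(z+q)$ are uniformly bounded below, and $\phi(z+q)$ and $\|g(z+q)\|_\infty$ are uniformly bounded.

Use (8) with $b=g(z+q)$, together with the estimate (3) for one fixed $\mu^0$. We find a constant $C$ such that each $P(g(z+q))$, $q\in U$, contains an element of norm at most $C$. By (9), for a.e. $t$,

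$$\rho(z(t)+q,w(t))\le C\quad\text{for all rational }q\in U.$$

Let $q$ tend to $x(t)-z(t)$. Lower semicontinuity gives $\rho(x,w)\le C$ a.e., and Theorem 3.1 applies. ∎

Theorem 3.2 allows unbounded multiplier sets. We now identify what boundedness adds.

A *perturbation* is a map $h:\mathbb R^n\times[0,T]\to\mathbb R^m$, continuously differentiable in $u$ and Borel in $t$, with $h(y(t),t)=0$ and with finite *size* $\sup_{i,u,t}|\nabla h_i(u,t)|$. The *radius of invexity* $R_w$ is the infimum of the sizes of those $h$ for which $g+h$ is not $w$-invex at $y$, the sets $T_i$ being unchanged. The constraints are *stably $w$-invex* at $y$ if $R_w>0$. We write $P(-1)$ for $P(b)$ with all $b_i=-1$.

**Theorem 3.3** *Assume (B), let $\varepsilon>\varepsilon_0$, and suppose that some $T_i$ has positive measure. The following are equivalent.*

*(a) $K_\varepsilon=\sup\{\|\lambda\|_1:\lambda\in\Lambda_\varepsilon\}$ is finite.*

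*(b) $P(-1)\neq\emptyset$.*

*(c) The constraints are stably $w$-invex at $y$.*

*(d) Every constraint function $\tilde g$ that satisfies (B), and has the same values and gradients as $g$ along $y$, is $w$-invex at $y$.*

*Whether or not these conditions hold,*

$$R_w=\frac1{\min\{\|d\|_\infty:d\in P(-1)\}}=\lim_{\varepsilon\to\infty}\frac{\varepsilon}{K_\varepsilon},\tag{10}$$

*where $\min\emptyset=\infty$ and $1/\infty=0$.*

PROOF. Formula (8) with $b=-1$ gives

$$K_\varepsilon=\min_{d\in P(-1)}\Big\{\int_0^Ta_0'd\,dt+\varepsilon\|d\|_\infty\Big\}.$$

So (a) and (b) are equivalent. The same formula with $a_0$ replaced by $0$ and $\varepsilon=1$ shows that

$$\sup\{\|\mu\|_1:\mu\in M,\ |A\mu|_w\le1\}=\min\{\|d\|_\infty:d\in P(-1)\}.$$

Denote this value by $1/\sigma$. Then $\sigma<\infty$, because the $a_i$ are bounded and some $T_i$ is not null. Consequently,

$$\text{for each }\delta>\sigma\text{ there is }\mu\in M\text{ with }|A\mu|_w<\delta\|\mu\|_1.\tag{11}$$

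Since $|\int_0^T a_0'd\,dt|\le|a_0|_w\|d\|_\infty$, we also have $\varepsilon/K_\varepsilon\to\sigma$.

Assume (b), and take $\tilde d\circ w\in P(-1)$. The function $G(u)=\sup_{i,t}|\tilde g_i(u,t)|$ is lower semicontinuous and is bounded on compact subsets of $V$. Hence $\eta(u,v)=G(u)\tilde d(v)$ is a $w$-kernel for $\tilde g$ with bounded compositions. This proves (d).

Assume (d), and take

$$\tilde g_i(u,t)=g_i(y(t),t)+a_i'(t)(u-y(t))-|u-y(t)|^2 .$$

For a small constant $q\ne0$ we have $y+q\in X\cap L_w$. Theorem 3.1 and (9), applied to $\tilde g$, give $z\in L_w$ with $a_i'z\le a_i'q-|q|^2$ a.e. in $T_i$. Then $(z-q)/|q|^2\in P(-1)$, which proves (b).

It remains to show that $R_w=\sigma$. This gives (10) and the equivalence of (b) and (c).

Let $h$ have size $\theta<\sigma$, and choose $d\in P(-1)$ with $\|d\|_\infty=1/\sigma$. Then

$$(a_i(t)+\nabla h_i(y(t),t))'d(t)\le-1+\theta/\sigma<0\quad\text{a.e. in }T_i.$$

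After scaling $d$, the system $g+h$ satisfies (b), so it is $w$-invex. Thus $R_w\ge\sigma$.

Now let $\delta>\sigma$ and $\gamma>0$, and take $\mu$ from (11). Put $\alpha=E(A\mu)$ and $\beta=E(\sum_i\mu_i)$. Since $\int|\alpha|\,d\nu<\delta\int\beta\,d\nu$, the set $D=\{v:|\alpha(v)|<\delta\beta(v)\}$ has positive measure. Set $c=\alpha/\beta$ on $D$ and $c=0$ elsewhere, and redefine $\mu$ to be zero off $w^{-1}(D)$. Then $|c|\le\delta$ and $\|\mu\|_1>0$. By (2),

$$\int_0^T\sum_{i\in I}\mu_i(t)\,[a_i(t)-c(w(t))]'z(t)\,dt=0\quad\text{for all }z\in L_w.\tag{12}$$

For $s>0$ define

$$h_i(u,t)=-c(w(t))'(u-y(t))-\gamma\Big(\sqrt{|u-y(t)|^2+s^2}-s\Big).$$

This perturbation has size at most $\delta+\gamma$, and $\nabla h_i(y(t),t)=-c(w(t))$. Fix a unit vector $e$ and put $x_s=y+se$. By dominated convergence and (12) with $z=e$,

$$\int_0^T\mu'(g+h)(x_s)\,dt=o(s)-\gamma(\sqrt2-1)\,s\,\|\mu\|_1 .$$

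Choose $s$ so small that this is negative and $x_s\in X$.

If $g+h$ were $w$-invex, Theorem 3.1 and (9) would give $z\in L_w$ with

$$[a_i-c(w)]'z\le(g_i+h_i)(x_s)\quad\text{a.e. in }T_i.$$

Multiplying by $\mu_i$, summing and integrating contradicts (12). Hence $R_w\le\delta+\gamma$, and so $R_w\le\sigma$. ∎

With $w=y$, the implication from (a) to (c) is a valid form of [15, Theorem 3.1]. The next two examples show why the multipliers in (a) must be approximate, and why they must be tested only on $L_w$. In all the examples $m=1$, $V=\mathbb R^n$, $y=0$ and $T_1=[0,T]$.

**Example 3.4** Let $T=n=1$, $X=L_\infty[0,1]$, $\alpha\ge0$, and

$$g(u,t)=tu-t^\alpha u^2,\qquad f=-g.$$

Since $\phi\ge0$ on the feasible set, $y$ is optimal. Its only Kuhn-Tucker multiplier is $\lambda=1$. For $w(t)=t$, formula (5) gives

$$\rho(u,t)=\max\{0,\ t^{\alpha-1}u^2-u\}\quad\text{for a.e. }t.$$

If $\alpha<1$, there is no bounded kernel, even a time-dependent one. If $\alpha=0$, there is no integrable kernel. This disproves [15, Theorem 3.1]. Since $\Lambda_0=\{1\}$ and $\mathcal L_0=0$, it also shows that $\varepsilon=\varepsilon_0$ cannot be allowed in Theorems 3.2 and 3.3.

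If $\alpha\ge1$ and $w=y$, then $\rho(u,0)=\max\{0,u^2-u\}$. Theorem 3.1 gives invexity, although $g$ is not convex and Robinson's condition in $L_\infty$ fails.

**Example 3.5** Let $T=2\pi$, $n=2$, $X=L^2_\infty[0,2\pi]$, and

$$g(u,t)=u_1\cos t+u_2\sin t-|u|^2,\qquad f=-g.$$

Again $y$ is optimal, with the unique multiplier $\lambda=1$. For $w(t)=t$, formula (10) gives $R_w=1$. For $w=y$, the positive constants $\mu$ in (4) give $\rho(u,0)=\infty$ whenever $u\neq0$. So no kernel $\eta(x(t),y(t))$ exists, although the constraint gradient along $y$ has norm one at every instant.

When the $T_i$ are full, the hypothesis of [15, Theorem 3.1] does yield a time-dependent kernel, possibly unbounded. Indeed, suppose that a convex combination of the active gradients vanished on a set of positive measure. Multiples of a measurable choice of its coefficients could then be added to any multiplier, contradicting boundedness. So the competitors in (4) form a bounded set for a.e. $t$, and Theorem 3.1(a) applies.

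**Example 3.6** Condition (H) cannot be dropped from Theorem 3.2. Let $T=n=1$, $w=y$ and $f=0$, and let $X$ consist of the $x$ with $\operatorname{ess\,sup}_{[0,1/3]}|x|<1$. Put

$$g(u,t)=s(t)u-\max\{0,|u|-1\}^2,$$

where $s=1$ on $[0,2/3]$ and $s=-1$ elsewhere. The set $X\cap L_w$ consists of the constants in $(-1,1)$, and on it $\mathcal L_\varepsilon\ge-\varepsilon$ by (8). However, the element of $X$ equal to $0$ on $[0,1/3]$ and to $2$ elsewhere forces both $\eta(2,0)\le1$ and $\eta(2,0)\ge3$.

**Example 3.7** Let $n=1$, $X=L_\infty[0,T]$, $f=u$ and $g=u^2$. This is the familiar finite-dimensional example. The only feasible point is $y=0$, and $g$ is invex there with $\eta=0$, but no multiplier exists. Thus [15, Theorem 3.4] fails.

Stable invexity, in contrast, is a constraint qualification. Write $R$ for the radius of invexity when $w(t)=t$.

**Theorem 3.8** *Assume (B), and let the $T_i$ be full and not all null. The following are equivalent.*

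*(a) $R>0$.*

*(b) For every $f$ satisfying (B) for which $y$ is a local optimal solution of (CNP), the Kuhn-Tucker multipliers at $y$ form a nonempty bounded subset of $L^m_\infty[0,T]$.*

*In that case every multiplier satisfies $\sum_i\lambda_i(t)\le|\nabla f(y(t),t)|/R$ a.e.*

*Condition (a) holds if the constraints are stably $w$-invex at $y$ for some $w$. It also holds if they are $w$-invex at $y$ and there are $\hat x\in X$ and $\delta>0$ with $g_i(\hat x)\le-\delta$ a.e. in $T_i$ for all $i$.*

PROOF. For the last two assertions, Theorem 3.3 shows that it suffices to find a bounded $d$ with $a_i'd\le-1$ a.e. in $T_i$. In the first case such a $d$ is given by Theorem 3.3(b). In the second, take $d=\eta(\hat x,w)/\delta$. From now on $w(t)=t$.

Assume (a), and take $d\in P(-1)$ with $\|d\|_\infty=1/R$. Let $y$ be optimal in a ball of radius $r$ contained in $X$. For each rational $q$ with $|q|<r$, the set

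$$\{t:\ g(y(t)+q,t)\le0,\ \ f(y(t)+q,t)<f(y(t),t)\}$$

is null, since otherwise adding $q$ to $y$ on this set would improve $y$. Fix $t$ outside all these sets, and such that the inequalities for $y$ and $d$ hold at $t$.

Suppose that $-a_0(t)$ is not in the cone generated by the active $a_i(t)$. Farkas' lemma gives $z$ with $a_0'(t)z<0$ and $a_i'(t)z\le0$ for the active indices. By adding a small multiple of $d(t)$ and then approximating, we may take $z$ rational and all these inequalities strict. Then $q=z/j$, for a large integer $j$, contradicts the choice of $t$.

So the Kuhn-Tucker system is solvable at a.e. $t$. A solvable system of linear equations and inequalities with measurable coefficients has a measurable solution [18, Theorem 14.36]. Every solution satisfies

$$\sum_i\lambda_i\le-\sum_i\lambda_ia_i'd=a_0'd\le|a_0|/R\quad\text{a.e.}$$

This proves (b) and the estimate.

Now assume $R=0$. By (11), for each $j\geq1$ there is $\mu^j\in M$ with $|A\mu^j|<\frac1j\sum_i\mu^j_i$ on a set $P_j$ of positive measure. Shrink the $P_j$ to be disjoint. Put $\mu=j\mu^j/\sum_i\mu_i^j$ on $P_j$, and $\mu=0$ elsewhere. Then $c=A\mu$ satisfies $|c|\le1$, while $\sum_i\mu_i=j$ on $P_j$.

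Choose $r>0$ so that the closed balls of radius $r$ about all the points $y(t)$ lie in $V$. For $s\ge0$ define

$$\vartheta(s,t)=\min\Big\{1,\ \frac sr+\sum_i\mu_i(t)\max_{|q|\le\min\{s,r\}}|\nabla g_i(y(t)+q,t)-a_i(t)|\Big\}.$$

This function is Borel in $t$, is continuous and nondecreasing in $s$, and vanishes at $s=0$. If $g(y(t)+q,t)\le0$, then

$$c'(t)q\le|q|\,\vartheta(|q|,t).$$

This is clear when $\vartheta(|q|,t)=1$. Otherwise $|q|<r$, and it follows from the mean value theorem applied to the active $g_i$.

Define

$$f(y(t)+q,t)=-c'(t)q+2\int_0^{|q|}\vartheta(2s,t)\,ds .$$

Then $f$ is continuously differentiable in its first argument, it satisfies (B), and $\nabla f(y(t),t)=-c(t)$. The second term is at least $|q|\vartheta(|q|,t)$. Hence $\phi\ge0=\phi(y)$ on the feasible set, and $y$ is optimal.

If $\lambda$ is a Kuhn-Tucker multiplier for this $f$, then so is the function equal to $\mu$ on $P_j$ and to $\lambda$ elsewhere, for each $j$. The multiplier set is therefore empty or unbounded, and (b) fails. ∎

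## References

[1] R. Bellman, Bottleneck problems and dynamic programming, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), 947-951.

[2] A. Ben-Israel and B. Mond, What is invexity?, J. Austral. Math. Soc. Ser. B, 28 (1986), 1-9.

[3] J. T. Chang and D. Pollard, Conditioning as disintegration, Statist. Neerlandica, 51 (1997), 287-317.

[4] B. D. Craven, Kinds of vector invex, Taiwanese J. Math., 14 (2010), 1925-1933.

[5] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc., 355 (2003), 493-517.

[6] K. Fan, On systems of linear inequalities, in Linear Inequalities and Related Systems, Ann. of Math. Stud. 38, Princeton, 1956, 99-156.

[7] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, Math. Programming, 12 (1977), 136-138.

[8] F. J. Gould and J. W. Tolle, A necessary and sufficient qualification for constrained optimization, SIAM J. Appl. Math., 20 (1971), 164-172.

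[9] N. X. Ha and D. V. Luu, Sufficient conditions for invexity, Bull. Austral. Math. Soc., 68 (2003), 113-125.

[10] M. A. Hanson, Invexity and the Kuhn-Tucker theorem, J. Math. Anal. Appl., 236 (1999), 594-604.

[11] M. A. Hanson and B. Mond, A class of continuous convex programming problems, J. Math. Anal. Appl., 22 (1968), 427-437.

[12] J. E. Martínez-Legaz, What is invexity with respect to the same η?, Taiwanese J. Math., 13 (2009), 753-755.

[13] M. R. C. do Monte and V. A. de Oliveira, Necessary conditions for continuous-time optimization under the Mangasarian-Fromovitz constraint qualification, Optimization, 69 (2020), 777-798.

[14] R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898, 2026.

[15] V. A. de Oliveira and M. A. Rojas-Medar, Invexity and the Kuhn-Tucker theorem in the continuous-time context, Research Report 2005-31, IMECC-UNICAMP, 2005.

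[16] V. Rinne, Y. Nikulin and M. M. Mäkelä, On invex functions with same η in single and multivalued nonsmooth optimization with Clarke's subdifferential, arXiv:2502.06479, 2025.

[17] R. T. Rockafellar and R. J.-B. Wets, Nonanticipativity and L¹-martingales in stochastic optimization problems, Math. Programming Stud., 6 (1976), 170-187.

[18] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[19] M. A. Rojas-Medar, A. J. V. Brandão and G. N. Silva, Nonsmooth continuous-time optimization problems: sufficient conditions, J. Math. Anal. Appl., 227 (1998), 305-318.

[20] G. J. Zalmai, The Fritz John and Kuhn-Tucker optimality conditions in continuous-time nonlinear programming, J. Math. Anal. Appl., 110 (1985), 503-518.
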